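\documentclass[11pt]{article}
\usepackage{times,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\hat{\mu}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1}: }

\title{A Short Proof for Continual Mean Estimation\\ Under User-Level Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of publishing an estimate of a population mean after every sample of a stream, under user-level $\eps$-differential privacy (DP) and with users arriving in any order. George, Ramesh, Singh and Tyagi achieved error $\tilde O(1/\sqrt t+\sqrt{M_t}/t\eps)$ at each time $t$ at which a diversity condition holds, where $M_t$ is the largest number of samples received from one user. We give a short proof of this result using a different algorithm. The algorithm keeps one estimate, and corrects it by a truncated noisy average whenever the sample counts show that its error bound can be halved. The analysis uses only Hoeffding's inequality and the formula for the Laplace density. It works under the original diversity condition, constants included, and its guarantee holds at all such times simultaneously.
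\end{abstract}

\section{Introduction}\label{sec:intro}
Published averages can reveal the records from which they were computed~\cite{DN03}, and differential privacy~\cite{DMNS06} is the standard way to limit this leakage. The task is harder when a person supplies many records and the average has to be kept up to date, since one person then affects many outputs through many inputs. George, Ramesh, Singh and Tyagi~\cite{GRST24} showed that a population mean can nevertheless be tracked at an almost optimal rate. The purpose of this paper is to derive their result from a single elementary recursion.

\subsection{Problem formulation and some heuristics}
At each time $t\in[T]$, one of $n$ users supplies an independent sample from a distribution with unknown mean $\mu$. Nobody supplies more than $m$ samples in all, and $M_t$ is the largest number supplied by one user up to time $t$. We must output an estimate $\est_t$ at each time, and the whole output sequence must be private with respect to all the samples of any one user.

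Ignore logarithmic factors for the moment, and suppose that we know a number $\theta$ within $r$ of $\mu$. After $\theta$ is subtracted from every sample, each user's sum is likely to have magnitude at most $\sqrt{M_t}+M_tr$. Truncating these sums at that level and adding Laplace noise gives a private estimate with error
\begin{equation}\label{eq:heuristic}
r'\approx\frac1{\sqrt t}+\frac{\sqrt{M_t}}{t\eps}+\frac{M_t}{t\eps}\,r .
\end{equation}
The diversity condition of~\cite{GRST24} makes the coefficient of $r$ small. The map $r\mapsto r'$ is then a contraction, and its fixed point is the desired error rate.

\subsection{Summary of contributions}
Our algorithm applies this step \emph{whenever it would halve the current error bound}, and otherwise repeats its last output. This rule yields both guarantees. The bound can be halved only logarithmically often during the entire stream, which gives privacy. When it cannot be halved, it is within a constant factor of the fixed point of~\eqref{eq:heuristic}, which gives accuracy. Theorem~\ref{thm:main} is the precise version of the following.

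\begin{mainresult}
There is a user-level $\eps$-DP algorithm which, for every arrival order and with high probability, has error $\tilde O(1/\sqrt t+\sqrt{M_t}/t\eps)$ at all times $t$ that satisfy the diversity condition.
\end{mainresult}

This recovers the main result of~\cite{GRST24} (Theorem~3.4 there). That theorem is proved for a particular algorithm; we obtain its guarantees with a different one, and do not reanalyze theirs. Their construction withholds each user's samples and releases them in blocks of doubling length. Each block length has its own binary-tree counter. The longer blocks also need a private median to center the truncation, a packing of unequal users into equal groups to compute that median, and a buffer to hold data until the median is available. None of these components is needed here.

\subsection{Prior Work}
Private continual release began with the binary-tree counters of~\cite{DNPR10,CSS11}. User-level guarantees for worst-case streams are studied in~\cite{DLY23}. For the statistical problem considered here, the only proof we know under pure DP is that of~\cite{GRST24}. Kalinin, Najar, Roth and Lampert~\cite{KNRL26} treat approximate DP and replace the trees by matrix factorizations. To exploit concentration, they keep the withhold-release scheme and a separate coarse estimator.

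Truncating around a rough estimate before adding noise is a standard single-release technique~\cite{KV18}. It is applied to user averages in~\cite{LSA21,AKM24}, and to users with unequal sample counts in~\cite{CFMT22}. The idea of iterating it, so that each estimate centers the next truncation, is taken from the \textsc{CoinPress} estimator of Biswas, Dong, Kamath and Ullman~\cite{BDKU20}, which builds on~\cite{KLSU19}. Our update is their step, with user sums in place of samples and Laplace noise in place of Gaussian noise. Avoiding trees on i.i.d.\ data, by working in epochs that halve a confidence width, is known from private bandits; see Sajed and Sheffet~\cite{SS19}. What we add is the observation that \emph{one} run of the \textsc{CoinPress} iteration, spread over the stream and timed by the sample counts, handles every arrival order.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:alg} presents the algorithm and the theorem. Sections~\ref{sec:ext}--\ref{sec:disc} contain extensions and comments on which the theorem does not depend. Appendix~\ref{app:ineq} states Hoeffding's inequality, and Appendix~\ref{app:proof} gives the complete proof.

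\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}
The stream is $((x_t,u_t))_{t\in[T]}$, where user $u_t\in[n]$ supplies the sample $x_t$. The arrival order $(u_t)_{t\in[T]}$ is an arbitrary fixed sequence, which the algorithm sees one term at a time. For the accuracy guarantee, the $x_t$ are independent, take values in $[0,1]$, and have mean $\mu$. This includes the Bernoulli samples of~\cite{GRST24}.

Let $m_u(t)$ be the number of samples from user $u$ up to time $t$, and let $S_u(t)$ be their sum. Thus $\sum_u m_u(t)=t$ and $M_t=\max_u m_u(t)\le m$, so $T\le nm$. We write $\bar x_t=\frac1t\sum_{i\le t}x_i$. The logarithm $\log$ is to base $2$, and $\tilde O$ hides factors polylogarithmic in $n$, $m$ and $1/\delta$.

\subsection{Differential privacy}
Two streams are \emph{neighbors} if they have the same arrival order and differ only in the samples of one user. The arrival order is therefore public, as it is in the algorithm and privacy proof of~\cite{GRST24}.

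\begin{definition}
An algorithm $\mathcal A$ is \emph{user-level $\eps$-DP} if $\Pr(\mathcal A(\sigma)\in Y)\le e^{\eps}\Pr(\mathcal A(\sigma')\in Y)$ for all neighbors $\sigma,\sigma'$ and all measurable sets $Y$ of output sequences.
\end{definition}

The distribution $\Lap(b)$ has density $e^{-|z|/b}/(2b)$. Two facts are immediate from this formula. A shift by $h$ changes the density at any point by a factor of at most $e^{|h|/b}$. Also, $Z\sim\Lap(b)$ satisfies $\Pr(|Z|>ab)=e^{-a}$ for $a\ge0$.

\section{Algorithm}\label{sec:alg}

\paragraph{One update, assuming a prior estimate.}
Let $r_k=2^{-k}$. The $k$-th update is meant to turn an estimate $\theta_{k-1}$ with error at most $r_{k-1}$ into an estimate $\theta_k$ with error at most $r_k$. Put $L=\lceil\log m\rceil$ and $w=2\log(2nm)$. The update has privacy budget $\eps_k$ and confidence parameter $\lambda_k$, where
\[
\eps_k=\begin{cases}\eps/(2L),&k\le L,\\ \eps/w,&k>L,\end{cases}
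\qquad\qquad
\lambda_k=\ln\frac{3k(k+1)}{\delta}.
\]
If it is made at time $t$, its truncation level and noise level are
\[
\Delta_k(t)=\sqrt{M_t(\lambda_k+\ln n)}+M_t\,r_{k-1},
\qquad\qquad
b_k(t)=\frac{2\Delta_k(t)}{t\,\eps_k}.
\]
With $\Pi_\Delta$ denoting projection onto $[-\Delta,\Delta]$, the update draws fresh noise $Z_k\sim\Lap(b_k(t))$ and sets
\begin{equation}\label{eq:update}
\theta_k=\theta_{k-1}+\frac1t\sum_{u=1}^n\Pi_{\Delta_k(t)}\bigl(S_u(t)-m_u(t)\,\theta_{k-1}\bigr)+Z_k .
\end{equation}

\paragraph{Continual mean estimation without a prior estimate: Algorithm~\ref{alg:main}.}
The trivial estimate $\theta_0=1/2$ has error at most $r_0$, so it remains only to choose the update times. If nothing is truncated, then \eqref{eq:update} equals $\bar x_t+Z_k$. We therefore make the $k$-th update as soon as the tail bounds for these two terms add up to at most $r_k$:
\begin{equation}\label{eq:test}
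\sqrt{\lambda_k/t}+\lambda_k\,b_k(t)\le r_k .
\end{equation}
This test does not involve the sample values. Several updates may be made at the same time instant.

\begin{algorithm}[ht]
\caption{Continual mean estimation by halving}\label{alg:main}
\begin{algorithmic}[1]
\Require the stream $((x_t,u_t))_{t\in[T]}$, the bounds $n$ and $m$, and parameters $\eps>0$, $\delta\in(0,1]$
\State $\theta_0\gets1/2$, \ $k\gets1$
\For{$t=1,\dots,T$}
  \While{\eqref{eq:test} holds}
    \State compute $\theta_k$ by \eqref{eq:update}, and set $k\gets k+1$
  \EndWhile
  \State \textbf{output} $\est_t=\theta_{k-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Diversity condition~\cite{GRST24}]
Time $t$ satisfies the \emph{diversity condition} if
\[
\sum_{u=1}^n\min\Bigl\{m_u(t),\frac{M_t}2\Bigr\}\ \ge\ \frac{M_t}{2}\cdot\frac{16}{\eps}\cdot2L\ln\frac{3L\sqrt{M_t}}{\delta},
\]
where the right side is read as $0$ if $m=1$.
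\end{definition}

The left side is at most $t$, and we use only the consequence
\begin{equation}\label{eq:div}
t\ \ge\ \frac{16LM_t}{\eps}\ln\frac{3L\sqrt{M_t}}{\delta}.
\end{equation}
The following guarantee is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
For all $\eps>0$ and $\delta\in(0,1]$, Algorithm~\ref{alg:main} is user-level $\eps$-DP. Let $\lambda=\ln(3w^2/\delta)$. For every arrival order, with probability at least $1-\delta$,
\[
|\est_t-\mu|\ \le\ 4\sqrt{\frac{\lambda}{t}}+12\,w\lambda\sqrt{\lambda+\ln n}\;\frac{\sqrt{M_t}}{t\eps}
\ =\ \tilde O\Bigl(\frac1{\sqrt t}+\frac{\sqrt{M_t}}{t\eps}\Bigr)
\]
simultaneously for all $t\in[T]$ that satisfy \eqref{eq:div}, and hence for all that satisfy the diversity condition.
\end{theorem}

The bound at time $t$ does not require diversity at earlier times. During a stretch dominated by a few users the algorithm may stall, and the inner loop catches up once \eqref{eq:div} holds.

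\section{Extensions}\label{sec:ext}

\paragraph{A single time instant.}
The guarantee in~\cite{GRST24} concerns one time $t$, fixed in advance. In that setting the logarithmic factors above can be reduced. Appendix~\ref{app:fixed} shows that if $t$ satisfies \eqref{eq:div}, then with probability at least $1-2\delta$,
\begin{equation}\label{eq:fixed}
|\est_t-\mu|\le\sqrt{\ln\frac6\delta}\,\biggl(\frac6{\sqrt t}+17\,w\sqrt{\lambda(\lambda+\ln n)}\;\frac{\sqrt{M_t}}{t\eps}\biggr).
\end{equation}
To compare, take $\eps\le1$, $\delta\le1/2$ and $m\ge2$. Then \eqref{eq:div} forces $n\ge16L$, so $\ln w=O(\log n)$. The first term of \eqref{eq:fixed} is $O(\sqrt{\ln(1/\delta)/t})$, and the coefficient of $\sqrt{M_t}/t\eps$ is $O\bigl(\log m\,(\log n)^{3/2}\sqrt{\ln(n/\delta)}\,\ln(1/\delta)\bigr)$. So, up to a constant, \eqref{eq:fixed} is also no larger than the explicit bound in the appendix of~\cite{GRST24}.

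\paragraph{Other distributions.}
The privacy proof allows arbitrary real samples. The utility proof uses the distribution only through $\mu\in[0,1]$ and the tail bound of Lemma~\ref{lem:hoeffding}. The theorem therefore also holds for subgaussian samples with $\mu\in[0,1]$ and $\mathbb E e^{s(x_t-\mu)}\le e^{s^2/8}$ for all real $s$. In $d$ dimensions, one can run the algorithm on each coordinate with parameters $\eps/d$ and $\delta/d$.

\section{Lower Bound}\label{sec:lb}
We prove no new lower bound, but the comparison made in~\cite{GRST24} applies unchanged. Suppose that at time $t$ there are $N$ users with $M$ samples each, and that $N\ge(16L/\eps)\ln(3L\sqrt M/\delta)$. Theorem~\ref{thm:main} then gives error $\tilde O(1/\sqrt{MN}+1/(\sqrt MN\eps))$. Up to logarithmic factors, this much error is unavoidable even for a single release~\cite{LSY20}.

\section{Discussion}\label{sec:disc}
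A binary-tree counter follows every prefix sum of an arbitrary stream. Estimating a population mean asks for less, because an old estimate remains adequate until a substantially better one becomes possible. This is why $\frac12\log(nm)$ Laplace variables suffice for the whole stream. The argument relies on the mean being constant and the arrival order being public. It would be interesting to find an equally short argument without one of these assumptions.

\newpage
\appendix

\section{A Useful Inequality}\label{app:ineq}

\begin{lemma}[Hoeffding~\cite{Hoe63}]\label{lem:hoeffding}
Let $y_1,\dots,y_s\in[0,1]$ be independent, each with mean $\mu$. For all $M\ge s$ and $a>0$,
\[
\Pr\Bigl(\Bigl|\sum_{i=1}^s y_i-s\mu\Bigr|>\sqrt{Ma}\Bigr)\le2e^{-2a}.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Fix the arrival order. Since $\lambda_k\ge\ln6>1$ and $t\le nm$, the test \eqref{eq:test} can hold only if $2^{-k}\ge1/\sqrt{nm}$. So the algorithm makes $K\le\frac12\log(nm)$ updates in total. The test depends only on the arrival order, so $K$ and the update times $t_1\le\dots\le t_K$ are deterministic, and they are the same for neighboring streams.

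\paragraph{Privacy.}
Fix $\theta_1,\dots,\theta_{k-1}$. Changing one user's samples changes one term of the sum in \eqref{eq:update}, by at most $2\Delta_k(t_k)$. This shifts the center of the Laplace distribution of $\theta_k$ by at most $2\Delta_k(t_k)/t_k=\eps_kb_k(t_k)$. Hence the conditional density of $\theta_k$ changes by a factor of at most $e^{\eps_k}$. The joint density of $(\theta_1,\dots,\theta_K)$ is the product of these conditional densities, and
\[
\sum_{k=1}^K\eps_k\le\frac\eps2+\frac{K\eps}{w}\le\eps .
\]
The output sequence is a fixed function of $(\theta_1,\dots,\theta_K)$, so it is user-level $\eps$-DP.

\paragraph{Utility.}
We show that $|\theta_k-\mu|\le r_k$ for every $k$, and then bound the radius reached by time $t$.

\step{Every update is accurate}
For $k\in[K]$ and $t=t_k$, consider the inequalities
\begin{equation}\label{eq:good}
\max_u|S_u(t)-m_u(t)\mu|\le\sqrt{M_t(\lambda_k+\ln n)},\qquad
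|\bar x_t-\mu|\le\sqrt{\lambda_k/t},\qquad
|Z_k|\le\lambda_kb_k(t).
\end{equation}
By Lemma~\ref{lem:hoeffding}, with a union bound over users for the first, each of the first two fails with probability at most $2e^{-2\lambda_k}\le e^{-\lambda_k}$. The third fails with probability $e^{-\lambda_k}$. Since $\sum_{k\ge1}3e^{-\lambda_k}=\sum_{k\ge1}\frac{\delta}{k(k+1)}=\delta$, the event $\mathcal E$ that \eqref{eq:good} holds for all $k\in[K]$ has probability at least $1-\delta$.

On $\mathcal E$ we have $|\theta_k-\mu|\le r_k$ for $0\le k\le K$, by induction. The case $k=0$ is clear. If $|\theta_{k-1}-\mu|\le r_{k-1}$, then at $t=t_k$ every user satisfies
\[
|S_u(t)-m_u(t)\theta_{k-1}|\le|S_u(t)-m_u(t)\mu|+M_tr_{k-1}\le\Delta_k(t).
\]
So nothing is truncated in \eqref{eq:update}, and $\theta_k=\bar x_t+Z_k$. Now \eqref{eq:good} and \eqref{eq:test} give $|\theta_k-\mu|\le r_k$.

\step{A failed test means a small radius}
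Let $t$ satisfy \eqref{eq:div}, and let $k\le K+1$ be the index with which the inner loop ends at time $t$. Then $\est_t=\theta_{k-1}$ and \eqref{eq:test} fails. Written out, this failure reads
\[
r_k<A+2B+\frac{4\lambda_kM_t}{t\eps_k}\,r_k,
\qquad\text{where}\quad
A=\sqrt{\frac{\lambda_k}t},\quad
B=\frac{\lambda_k\sqrt{M_t(\lambda_k+\ln n)}}{t\eps_k}.
\]
We bound the last term of the inequality in two cases.
\begin{itemize}
\item If $2^k\ge\sqrt{M_t}$, then $M_tr_k\le\sqrt{M_t}$, so the term is at most $4B$.
\item If $2^k<\sqrt{M_t}$, then $k\le L$ and $k+1\le2^k<\sqrt{M_t}$. Hence $\eps_k=\eps/(2L)$ and $\lambda_k\le\ln(3L\sqrt{M_t}/\delta)$. Now \eqref{eq:div} gives $t\ge8\lambda_kM_t/\eps_k$, so the term is at most $r_k/2$.
\end{itemize}
In both cases $r_k<2A+6B$. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:final}
|\est_t-\mu|\le r_{k-1}<4A+12B .
\end{equation}
Finally, $k+1\le K+2\le w$ gives $\lambda_k\le\lambda$, and $2L\le w$ gives $\eps_k\ge\eps/w$. Substituting these into \eqref{eq:final} yields the stated bound. The event $\mathcal E$ does not depend on $t$, so the bound holds at all such times at once. \qed

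\section{Proof of the single-time bound \eqref{eq:fixed}}\label{app:fixed}

Fix $t$ satisfying \eqref{eq:div}, and let $k$ be as in \eqref{eq:final}. Suppose first that $j=k-1\ge1$. Since $\lambda_1=\ln(6/\delta)$, with probability at least $1-\delta$ we have both $|\bar x_{t_j}-\mu|\le\sqrt{\lambda_1/t_j}$ and $|Z_j|\le\lambda_1b_j(t_j)$. If $\mathcal E$ also holds, then $\est_t=\bar x_{t_j}+Z_j$. Using $\lambda_1\le\lambda_j$, the test \eqref{eq:test} for update $j$, and $\lambda_k\le\lambda_j+\ln3\le2\lambda_j$, we obtain
\[
|\est_t-\mu|\le\sqrt{\frac{\lambda_1}{\lambda_j}}\,\biggl(\sqrt{\frac{\lambda_j}{t_j}}+\lambda_jb_j(t_j)\biggr)\le\sqrt{\frac{2\lambda_1}{\lambda_k}}\;r_{k-1}.
\]
The resulting bound on $|\est_t-\mu|$ is trivially true for $k=1$ as well. Substituting $r_{k-1}<4A+12B$, and then $\lambda_k\le\lambda$ and $\eps_k\ge\eps/w$, gives \eqref{eq:fixed}. \qed

\end{document}
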